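# Overfitting the Policy Hitting Radius: A Stretched-Exponential Law for Transient Coverage in Average-Reward Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-policy guarantees for average-reward offline reinforcement learning rest on the policy hitting radius, the time a policy needs to reach a fixed state from anywhere. We ask how badly this quantity can be overfit. Suppose a policy is chosen after seeing $k$ samples per state-action pair, and its empirical radius is $T$. We show that with $S$ states its true radius can be larger by a factor $\exp(\widetilde\Theta(\min\{T,\sqrt{ST/k}\}))$, and no more.

The same factor governs offline learning when sample sizes may depend on the observed transitions. We give an algorithm that attains the optimal bias-span rate under any such dependence, after a burn-in of this size. We also show that no algorithm avoids the burn-in. In our hard instances, one round of genuine follow-up samples makes learning impossible, although the same sample sizes would give exponentially small error if fixed in advance. The upper and lower bounds match up to logarithmic factors in the exponent.

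## 1 Introduction

Offline reinforcement learning (RL) asks for a good policy from data that someone else collected. Under the average-reward criterion the learned policy runs forever, so it may eventually leave the well-sampled states and must then find its way back.

Zurek, Zamir and Chen (2025), henceforth ZZC, measured the data this requires through the *policy hitting radius*. Let the target policy $\pi^\star$ have radius $T$, bias span $H$ and stationary distribution $\mu^{\pi^\star}$. Suppose the sample sizes satisfy
$$n(s,\pi^\star(s))\ \ge\ m\,\mu^{\pi^\star}(s)+k\qquad\text{for all }s. \tag{1}$$
ZZC obtain suboptimality $\widetilde O(\sqrt{S(H+1)/m})$ with transient coverage $k=\widetilde O(T^2)$, and they show that $k=\Omega(T)$ is necessary in general.

Their analysis bounds the empirical radius of one fixed policy by its true radius, and it takes $n$ to be fixed before any transition is seen. We study the converse question: *if some policy returns quickly in the empirical model, how slowly can it return in the true one?*

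This question matters as soon as data collection reacts to the data, which is natural for transient states. One learns that such a state matters by seeing it in the log, and then asks an expert what to do there. But a route assembled from the states that happened to appear can look reliable for that very reason.

### 1.1 Our contributions

We show that the answer is controlled by
$$L_\star=\min\{T,\ \sqrt{ST/k}\}.$$
With high probability, every policy with empirical radius at most $T$ has true radius at most $O(T)\,e^{\widetilde O(L_\star)}$ (Theorem 3.1). No use of the data can certify a bound better than $e^{\Omega(L_\star)}$ (Theorem 3.5).

We then determine the consequences for offline RL with data-dependent sample sizes. Once $k\gtrsim T\log S$, our main theorem gives, under (1),
$$\rho^{\pi^\star}-\rho^{\widehat\pi}\ \le\ \widetilde O\bigg(\sqrt{\frac{SH}{m}}+\frac{ST\,e^{\widetilde O(L_\star)}}{m}\bigg).$$
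The algorithm needs no knowledge of $T$, $H$, $k$ or $m$. Conversely, every algorithm can be $\frac12$-suboptimal at $m=e^{\Omega(L_\star)}$, with only six actions (Theorem 3.4). Ignoring logarithms in the boundaries, there are three regimes.

| Transient coverage | Size $m$ needed for constant accuracy |
|---|---|
| $T\le k\le S/T$ | $\exp(\widetilde\Theta(T))$ |
| $\max\{T,S/T\}\le k\le ST$ | $\exp(\widetilde\Theta(\sqrt{ST/k}))$ |
| $k\ge ST$ | $\widetilde O(ST)$ |

### 1.2 Related work

We begin with average-reward problems. Gabbianelli et al. (2023) and Ozdaglar et al. (2024) give offline guarantees involving complexity parameters of all policies. ZZC remove these by refining pessimistic value iteration (Li et al., 2023) and its leave-one-out analysis (Agarwal et al., 2020), which uses independence between rows of the empirical kernel. Zurek and Chen (2026) settle the sample complexity under nonadaptive generative sampling. Lee et al. (2026) and Wang (2026) study learning from a single trajectory. We know of no earlier fully single-policy average-reward guarantee that allows data-dependent sample sizes.

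Adaptively collected data have been studied with a finite horizon, by Jin et al. (2021) for linear MDPs and by Madhow et al. (2023) for tabular MDPs. We use the tape model of the latter paper. The bounds in both are polynomial in the problem size. So are the known costs of uniformity in reward-free RL (Jin et al., 2020) and of adaptive data analysis (Dwork et al., 2015). In our setting the cost is superpolynomial. Seemingly helpful changes to a dataset are also known to shift statistical thresholds in semirandom models (Moitra et al., 2016).

Finally, we borrow several tools. Our algorithm evaluates each policy pessimistically over a joint confidence set, as do Xie et al. (2021) and Zanette et al. (2021). Mean-one products are standard in inference by betting (Waudby-Smith and Ramdas, 2024). Our hard instances combine a chain with resets (Koenig and Simmons, 1993), hidden subsets of states (Foster et al., 2022), and the exchangeability of the truth with a posterior sample (Osband et al., 2013).

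## 2 Background and problem setup

### 2.1 Background

We consider an MDP $(\mathcal S,\mathcal A,P,r)$ with $S\ge2$ states, $A$ actions and known rewards in $[0,1]$. Let $\Pi$ be the set of deterministic stationary policies. We write $P_{sa}$ for a row of $P$, $\mathbb V_p[v]$ for the variance of $v\in\mathbb R^{\mathcal S}$ under $p$, and $\|v\|_{\rm span}=\max v-\min v$.

The gain of a policy $\pi$ is $\rho^\pi$, and the optimal gain is $\rho^\star$. A unichain policy has a constant gain, a stationary distribution $\mu^\pi$, and a bias satisfying $r_\pi+P_\pi h^\pi=h^\pi+\rho^\pi$. We call it *Bellman-optimal* if $r(s,a)+P_{sa}h^\pi\le h^\pi(s)+\rho^\pi$ for all $(s,a)$. This is stronger than gain-optimality.

Let $\eta_c$ be the first hitting time of state $c$. Following ZZC, define
$$T_{\rm hit}(P,\pi,c)=\max_s\mathbb E^\pi_s[\eta_c],\qquad T_{\rm hit}(P,\pi)=\min_cT_{\rm hit}(P,\pi,c).$$
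The radius $T_{\rm hit}(P,\pi)$ is finite exactly when $\pi$ is unichain. The difference $h^\pi(s)-h^\pi(c)$ is the expected sum of $r-\rho^\pi\in[-\rho^\pi,1-\rho^\pi]$ before time $\eta_c$. Hence
$$\|h^\pi\|_{\rm span}\le T_{\rm hit}(P,\pi). \tag{2}$$

The notation $\widetilde O$ hides logarithms of $S,A,T,k$ and $1/\delta$. Outside exponents it also hides logarithms of the dataset size.

### 2.2 Offline RL setting

Each pair $(s,a)$ has an infinite tape of independent draws from $P_{sa}$, and different tapes are independent. The dataset $\mathcal D$ consists of the first $n(s,a)\ge0$ entries of each tape, in order. Its size is $n_{\rm tot}<\infty$.

Let $\widehat P^{(k)}$ be the empirical kernel formed from the first $k$ entries of each tape. For sampled pairs, put $\widehat P_{sa}=\widehat P^{(n(s,a))}_{sa}$.

Our upper bounds allow $n$ to depend on the tapes arbitrarily. Our lower bound uses only a *logger*, meaning a randomized rule that picks the next pair to sample, or stops, based on the transitions seen so far. Like a fixed design satisfying (1), a logger may be tailored to the MDP. The learner sees the data but not the logger's rule, and outputs a stationary policy.

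## 3 Main results

### 3.1 Certifying the hitting radius

Fix $\delta\in(0,1)$. For positive integers $t$ and $k$, define
$$B=\frac{180S^2Ak^2t^3}{\delta},\qquad \Lambda=2S\log(2A)+2\log B,\qquad R(t,k)=\Big\lceil 8t\,B^{\,2\min\{t,\sqrt{\Lambda t/k}\}}\Big\rceil .$$
The function $R$ is nondecreasing in $t$. We set $R(\infty,k)=\infty$.

**Theorem 3.1.** *With probability at least $1-\delta$, for all positive integers $t,k$, all $\pi\in\Pi$ and all $c\in\mathcal S$,*
$$T_{\rm hit}(\widehat P^{(k)},\pi,c)\le t\quad\Longrightarrow\quad T_{\rm hit}(P,\pi,c)\le R(t,k).$$

When $k\ge\Lambda t\log^2B$, the radius is underestimated by at most a constant factor. Below this level, the logarithm of the factor is $\widetilde O(\sqrt{St/k})$, even when $k$ is far too small to estimate a row of $P$.

### 3.2 Algorithm

Define
$$\alpha=112\big(S\log(4An_{\rm tot})+\log(1/\delta)\big),\qquad b(s,a,v,\beta)=\sqrt{\beta\,\mathbb V_{\widehat P_{sa}}[v]}+\beta\|v\|_{\rm span}.$$

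> **Algorithm 1: Pessimism with certified hitting radii**
>
> 1. For each $\pi\in\Pi$, compute the following, with $\min\emptyset=\infty$:
> $$\overline T(\pi)=\min_{1\le k\le\min_sn(s,\pi(s))}R\big(\lceil T_{\rm hit}(\widehat P^{(k)},\pi)\rceil,\,k\big).$$
> 2. For each $\pi$ with $\overline T(\pi)<\infty$, call $\rho\in\mathbb R$ *plausible* if there are $v\in\mathbb R^{\mathcal S}$ and $\ell\in\mathbb R_{\ge0}^{\mathcal S}$ such that $\|v\|_{\rm span}\le\overline T(\pi)$, $\sum_s\ell_s\le\alpha$, and
> $$r(s,a)+\widehat P_{sa}v-b\Big(s,a,v,\frac{\ell_s}{n(s,a)}\Big)\le v(s)+\rho\qquad\text{for all }s,\text{ with }a=\pi(s).$$
> Let $\underline\rho(\pi)$ be the infimum of the plausible values.
> 3. Return a maximizer $\widehat\pi$ of $\underline\rho$, or any policy if no $\overline T(\pi)$ is finite.

The certificate $\overline T(\pi)$ limits the damage that an unseen transition can do. The vector $\ell$ divides a single deviation budget among the states.

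### 3.3 Main theorem

**Theorem 3.2.** *Fix a unichain policy $\pi^\star\in\Pi$, and let $T=T_{\rm hit}(P,\pi^\star)$ and $H=\|h^{\pi^\star}\|_{\rm span}$. Fix an integer $k\ge10T\log(S/\delta)$, and put $R=R(\lceil3T\rceil,k)$. With probability at least $1-3\delta$, simultaneously for all $n$ and $m\ge1$ satisfying (1), Algorithm 1 returns a unichain policy with*
$$\rho^{\widehat\pi}\ \ge\ \rho^{\pi^\star}-8\sqrt{\frac{\alpha H}{m}}-\frac{48\,\alpha R}{m}.$$

The first error term is $\widetilde O(\sqrt{SH/m})$, which is unimprovable even for fixed designs (ZZC, Theorem 3.4). The factor $R$ in the second term depends on neither $m$ nor $n_{\rm tot}$.

Algorithm 1 enumerates policies. The same order of exponent can be attained efficiently, with a worse dependence on $m$.

**Theorem 3.3.** *There is an algorithm with inputs $(\mathcal D,r,\delta)$ and running time polynomial in $S$, $A$ and $n_{\rm tot}$ that has the following guarantee. Under the hypotheses of Theorem 3.2 and on the same event, its output satisfies, from every initial state,*
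$$\rho^{\widehat\pi}\ge\rho^{\pi^\star}-10R\sqrt{\alpha S^3/m}.$$

### 3.4 Lower bounds

In this subsection $S,T,k$ are positive integers with $k\ge T$. We set
$$L=\Big\lfloor\min\Big\{\frac T4,\ \frac1{400}\sqrt{\frac{ST}k}\Big\}\Big\rfloor,\qquad m=2^{L-3},$$
and assume $L\ge12$.

**Theorem 3.4.** *There is a finite family of unichain MDPs $(P_\theta,r)$ with $S$ states and six actions, each with a two-round logger, such that the following hold.*

1. *Each MDP has a gain-optimal $\pi^\star_\theta\in\Pi$ with $T_{\rm hit}(P_\theta,\pi^\star_\theta)\le T$.*
2. *The sample sizes $n(s,\pi^\star_\theta(s))$ are deterministic and satisfy (1).*
3. *For every algorithm that outputs a possibly randomized stationary policy $\widehat\pi$,*
$$\max_\theta\ \mathbb P_\theta\big(\rho^\star_\theta-\rho_\theta^{\widehat\pi}>1/2\big)\ge1/2 .$$

*The targets can also be made Bellman-optimal. Item 3 then holds with suboptimality $1/(32STk)$ and probability $1/4$.*

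For example, take $k=CT^3$ and $S=10^4Tk$, with $C$ a large constant and $T$ large. Then $m=2^{\lfloor T/4\rfloor-3}$, and every realized $n$ satisfies the hypothesis of ZZC's main theorem. If these sample sizes were kept and the samples redrawn, their algorithm would be $2^{-\Omega(T)}$-suboptimal with high probability. On the logged data, every algorithm can lose $\frac12$.

By item 2, the logger adapts only by adding samples outside the target policy. It never alters or withholds a transition. Appendix C.2 shows that, with a seventh action, the log can even be a single trajectory.

The same construction shows that Theorem 3.1 is nearly optimal among all certificates, in a fixed design.

**Theorem 3.5.** *Consider any rule that maps $k$ samples from every pair to numbers $(\overline T(\pi))_{\pi\in\Pi}$. Suppose that in every MDP with $S$ states and six actions, with probability at least $3/4$, it satisfies $\overline T(\pi)\ge T_{\rm hit}(P,\pi)$ for all $\pi$. Then there are such an MDP and a fixed policy $\pi$ with $T_{\rm hit}(P,\pi)\le T$ for which $\mathbb P(\overline T(\pi)\ge2^{L-3})\ge1/2$.*

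## 4 Proof sketches

### 4.1 Upper bounds

Let $\tau$ be the true hitting time of the center, and put $f=\max\tau-\tau+t$. Under the true chain, $\log f$ has drift at most $1/t$. The empirical chain carries $f$ from its minimum to its maximum in $t$ expected steps, so nearly all the growth of $\log f$ must come from sampling error.

Uniformly over policies, the errors in these drifts sum over states to at most $\Lambda/k$. Charging this total at every step would give the exponent $\Lambda t/k$. To obtain its square root, we split the states into geometric levels of $f$ and use a separate test function on each level.

If level $j$ takes expected time $G_j$ and carries error $\Lambda_j/k$, crossing it requires $G_j\Lambda_j\ge k$. The levels share both the time $t$ and the budget $\Lambda$. By Cauchy–Schwarz, at most $\sqrt{\Lambda t/k}$ levels can be crossed.

For Theorem 3.2, this bound caps the span of every candidate bias. A variance identity then confines the cap to the $1/m$ term.

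### 4.2 Lower bounds

Returning to the rewarding state requires passing $L$ stages in a row. Each stage has a hub that is left at rate about $L/T$, toward a hidden subset of a pool of about $S/L$ states. The data show only about $kL/T$ successors of each hub action. The subset therefore stays hidden while $L^2\lesssim ST/k$.

For one action at each hub, the logger demonstrates how to continue from the true successors. For the other actions, it demonstrates how to continue from a posterior sample of the successor set. All actions then look equally well documented, but only one is. The learner passes each stage with probability about one half at best, so recovery takes about $2^L$ attempts.

## 5 Conclusion

We determined how far the policy hitting radius can be overfit, and showed that the same quantity sets the burn-in of average-reward offline RL with data-dependent sample sizes. Logarithmic gaps remain in the exponent, and we attain the optimal leading term only with an exponential-time algorithm. Our hard loggers also carry information that the learner lacks. Whether the lower bound persists for a single logging rule known to the learner is open.

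## References

- A. Agarwal, S. Kakade, L. Yang (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- G. Gabbianelli, G. Neu, N. Okolo, M. Papini (2023). Offline primal-dual reinforcement learning for linear MDPs. arXiv:2305.12944.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu (2020). Reward-free exploration for reinforcement learning. *ICML*.
- Y. Jin, Z. Yang, Z. Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- S. Koenig, R. Simmons (1993). Complexity analysis of real-time reinforcement learning. *AAAI*.
- J. Lee, E. Ryu, V. Aggarwal (2026). Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729.
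- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei (2023). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.
- S. Madhow, D. Qiao, M. Yin, Y.-X. Wang (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.
- A. Maurer, M. Pontil (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- A. Moitra, W. Perry, A. Wein (2016). How robust are reconstruction thresholds for community detection? *STOC*.
- I. Osband, D. Russo, B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang (2024). Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
- T. Wang (2026). Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
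- I. Waudby-Smith, A. Ramdas (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- A. Zanette, M. Wainwright, E. Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- M. Zurek, Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- M. Zurek, G. Zamir, Y. Chen (2025). Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904.

## A Additional notation and guide to appendices

Appendix B proves Theorems 3.1 and 3.2, Appendix C proves the lower bounds, and Appendix D proves Theorem 3.3. When a policy $\pi$ is fixed, $P_s$ means $P_{s\pi(s)}$. We abbreviate $\|\cdot\|_{\rm span}$ to $\|\cdot\|$.

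We use three standard facts.

**(F1)** For a finite Markov chain $(Y_i)$ with kernel $Q$, a function $\psi$, and a stopping time $\theta$ of finite mean,
$$\mathbb E[\psi(Y_\theta)-\psi(Y_0)]=\mathbb E\sum_{i<\theta}(Q\psi-\psi)(Y_i).$$

**(F2)** Let $(X_s)_{s\in\mathcal S}$ be independent and nonnegative, with $\mathbb P(X_s>x)\le e^{-x}$ for $x\ge0$. Then $\mathbb Ee^{X_s/2}\le2$, so $\mathbb P(\sum_sX_s>y)\le2^Se^{-y/2}$.

**(F3)** (Maurer and Pontil, 2009, Theorems 3 and 10.) Let $\widehat p$ be the empirical law of $n$ draws from $p$, and let $v\in[0,1]^{\mathcal S}$. Each one-sided half of each inequality below fails with probability at most $e^{-\lambda}$, where the second requires $n\ge2$:
$$|(\widehat p-p)v|\le\sqrt{\frac{2\lambda\mathbb V_p[v]}n}+\frac{\lambda}{3n},\qquad \Big|\sqrt{\tfrac n{n-1}\mathbb V_{\widehat p}[v]}-\sqrt{\mathbb V_p[v]}\Big|\le\sqrt{\frac{2\lambda}{n-1}} .$$

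## B Proof of main theorem

### B.1 Proof of Theorem 3.1

Fix $t$ and $k$. In this subsection write $\widehat P=\widehat P^{(k)}$. Let $K=6S^2Ak^2t^2/\delta$, so that $B=30Kt$.

**Step 1: two events.** By Markov's inequality, except with probability $S^2A/K$,
$$\widehat P(y\mid s,a)\le KP(y\mid s,a)\qquad\text{for all }s,a,y. \tag{3}$$

Next consider any $(\pi,c)$ for which $\tau(s)=\mathbb E^\pi_s[\eta_c]$ is finite everywhere. Put $T_0=\max\tau$ and $f=T_0-\tau+t$. Then $\min f=t$, $f(c)=T_0+t$, and
$$P_sf=f(s)+1\qquad(s\ne c).$$

Say that $s$ has *level* $j$ if $tB^j\le f(s)<tB^{j+1}$, and let $a_j=2Kt^2B^j$. We give each state $s$ a deterministic test function $g_s$:

- If $\Lambda t\le k$, let $g_s=f$.
- If $\Lambda t>k$, let $g_s=f+a_j$, where $j$ is the level of $s$.

Define
$$X_s=k\,\big[\widehat P_s\log g_s-\log P_sg_s\big]_+ .$$
Without the positive part, $e^{X_s}$ would be the product of $g_s(y)/P_sg_s$ over the $k$ samples $y$. This product has mean one, so $\mathbb P(X_s>x)\le e^{-x}$.

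The $X_s$ are independent. By (F2) and a union bound over at most $SA^S$ pairs $(\pi,c)$, except with probability $S/B$ all these pairs satisfy
$$\sum_sX_s\le\Lambda. \tag{4}$$
The two failure probabilities sum to at most $\delta/(3k^2t^2)$. Summing over $k$ and $t$ gives less than $\delta$.

Now assume (3) and (4), and suppose $T_{\rm hit}(\widehat P,\pi,c)\le t$. By (3), $c$ is accessible from every state under $P_\pi$, so $\tau$ is finite and (4) applies. Since $g_s\ge t$,
$$\widehat P_s\log g_s-\log g_s(s)\le\frac1t+\frac{X_s}k\qquad(s\ne c). \tag{5}$$
In the remaining steps we run the empirical chain from a state where $f=t$.

**Step 2: two direct bounds.** For $s\ne c$, Jensen's inequality and (3) give $\widehat P_s\log f-\log f(s)\le\log(2K)$. By (F1), $T_0\le t(2K)^t\le tB^t$.

If $\Lambda t\le k$, then (4) and (5) bound the same drift by $2/t$. This gives $T_0\le e^2t\le R(t,k)$ and settles that case.

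**Step 3: counting levels.** Suppose $\Lambda t>k$, and let $J$ be the level of $c$. Let $G_j$ be the expected time the empirical chain spends at level $j$ before $\eta_c$. Let $\Lambda_j$ be the sum of $X_s$ over level $j$. Then
$$\sum_jG_j\le t,\qquad\sum_j\Lambda_j\le\Lambda.$$

Fix $0\le j<J$. Put $\psi=\log(f+a_j)$, and stop the chain when its level first exceeds $j$. This happens by time $\eta_c$. Initially $f+a_j\le2a_j$, while at the stopping time $f\ge tB^{j+1}=15a_j$. So $\psi$ increases by at least $\log8>2$.

At a state of level $j$, the drift of $\psi$ is bounded by (5). At a state $s$ of lower level, (3) gives $\widehat P_sf\le2Kf(s)\le a_j/t$, and so
$$\widehat P_s\psi\le\log(a_j+a_j/t)\le\psi(s)+1/t .$$
Therefore (F1) yields $2\le1+G_j\Lambda_j/k$, that is, $G_j\Lambda_j\ge k$. By Cauchy–Schwarz,
$$J\sqrt k\le\sum_{j<J}\sqrt{G_j\Lambda_j}\le\sqrt{\Lambda t}.$$
Hence $T_0<tB^{J+1}\le tB^{2\sqrt{\Lambda t/k}}$. Together with $T_0\le tB^t$, this proves the theorem. ∎

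### B.2 The empirical radius of the target

ZZC's Lemma B.17 gives a bound of the following kind with $k$ of order $T^2\log(S/\delta)$.

**Lemma B.1.** *Fix $\pi\in\Pi$ and $c$ with $T_{\rm hit}(P,\pi,c)=T<\infty$, and fix $k\ge10T\log(S/\delta)$. With probability at least $1-\delta$, $T_{\rm hit}(\widehat P^{(k)},\pi,c)\le3T$.*

*Proof.* Let $\tau(s)=\mathbb E_s^\pi[\eta_c]$ and $\phi=\tau-\tau^2/(4T)$, so that $0\le\phi\le3T/4$. The map $x\mapsto x-x^2/(4T)$ has slope in $[\frac12,1]$ on $[0,T]$.

For $s\ne c$, put $\sigma_s^2=\mathbb V_{P_s}[\tau]$. Since $P_s\tau=\tau(s)-1$,
$$P_s\phi\le\phi(s)-\frac12-\frac{\sigma_s^2}{4T},\qquad\mathbb V_{P_s}[\phi]\le\sigma_s^2 .$$
Let $\lambda=\log(S/\delta)$. By (F3), with probability at least $1-\delta$, all these states satisfy
$$(\widehat P^{(k)}_s-P_s)\phi\le\sqrt{\frac{2\lambda\sigma_s^2}k}+\frac{T\lambda}{3k}\le\frac{\sigma_s^2}{4T}+\frac{7T\lambda}{3k}\le\frac{\sigma_s^2}{4T}+\frac14 .$$
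So $\phi$ has empirical drift at most $-\frac14$ away from $c$. Apply (F1) at time $\min\{\eta_c,i\}$ and let $i\to\infty$. ∎

### B.3 Concentration

**Lemma B.2.** *With probability at least $1-\delta$, the following holds for every sample size function $n$ and every $v\in\mathbb R^{\mathcal S}$. There is $\ell\ge0$ with $\sum_s\ell_s\le\alpha$ such that, for every sampled pair and $\beta=\ell_s/n(s,a)$,*
$$|(\widehat P_{sa}-P_{sa})v|\le b(s,a,v,\beta),\qquad\sqrt{\mathbb V_{\widehat P_{sa}}[v]}\le\sqrt{\mathbb V_{P_{sa}}[v]}+\sqrt\beta\,\|v\| .$$

*Proof.* For $\lambda\ge1$, the second inequality of (F3) implies
$$\big|\sqrt{\mathbb V_{\widehat p}[v]}-\sqrt{\mathbb V_p[v]}\big|\le3\sqrt{\lambda/n}, \tag{6}$$
because removing the factor $n/(n-1)$ changes the square root by at most $1/(2\sqrt{n-1})$. For $n=1$, (6) is trivial.

Fix $N\ge1$ and $v'\in\{0,\frac1N,\dots,1\}^{\mathcal S}$. Let $\lambda_s$ be the least $\lambda\ge\log(4AN)$ for which (6) and the first inequality of (F3) hold for $v'$, for every action at $s$ and every sample size up to $N$.

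The variables $\lambda_s-\log(4AN)$ satisfy the hypothesis of (F2). There are at most $(2N)^S$ vectors $v'$. So, except with probability $\delta/(2N^2)$, each of them satisfies
$$\sum_s\lambda_s\le S\log(4AN)+2S\log(4N)+2\log\frac{2N^2}\delta\le7\Big(S\log(4AN)+\log\frac1\delta\Big).$$
Take a union bound over $N$, and then use $N=n_{\rm tot}$.

The claim is trivial for constant $v$. Otherwise, shift and scale so that $\min v=0$ and $\max v=1$, and round $v$ down to the grid. Rounding changes $(\widehat P_{sa}-P_{sa})v$ by at most $1/N$, and each standard deviation by at most $1/(2N)$. With $n=n(s,a)$, we obtain
$$\big|\sqrt{\mathbb V_{\widehat P_{sa}}[v]}-\sqrt{\mathbb V_{P_{sa}}[v]}\big|\le4\sqrt{\frac{\lambda_s}n},\qquad|(\widehat P_{sa}-P_{sa})v|\le\sqrt{\frac{2\lambda_s\mathbb V_{\widehat P_{sa}}[v]}n}+\frac{7\lambda_s}n .$$
Take $\ell_s=16\lambda_s$. ∎

### B.4 Completing the proof

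Work on the events of Theorem 3.1, Lemma B.2, and Lemma B.1 for $\pi^\star$ and its best center.

**Pessimism.** Suppose $\overline T(\pi)<\infty$. By Theorem 3.1 and (2), $\pi$ is unichain and $\|h^\pi\|\le\overline T(\pi)$. Lemma B.2 with $v=h^\pi$ shows that $\rho^\pi$ is plausible. Hence $\underline\rho(\pi)\le\rho^\pi$.

Lemma B.1 and (1) give $\overline T(\pi^\star)\le R$. It follows that
$$\rho^{\widehat\pi}\ge\underline\rho(\widehat\pi)\ge\underline\rho(\pi^\star).$$

**A variance bound.** From now on, $P$, $r$, $\mu$ and $h$ refer to $\pi^\star$. If vectors $w$ and $e\ge0$ satisfy $Pw-w\le e$, then
$$\sum_s\mu(s)\mathbb V_{P_s}[w]\le2\|w\|\,\mu e. \tag{7}$$
To see this, shift $w$ so that $\max w=0$. By stationarity, the left side equals $\mu[(Pw-w)(-w-Pw)]$. The second factor lies in $[0,2\|w\|]$.

**Error analysis.** Let $\rho\le\rho^{\pi^\star}$ be plausible for $\pi^\star$, with witnesses $v$ and $\ell$. Let $\ell'$ be the vector that Lemma B.2 gives for $v$, and put
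$$\beta_s=\frac{\ell_s+\ell'_s}{n(s,\pi^\star(s))}.$$
By (1), $\bar\beta:=\mu\beta\le2\alpha/m$. Plausibility and Lemma B.2 give
$$r+Pv-v-\rho\le e,\qquad\text{where }\ e(s)=2\sqrt{\beta_s\mathbb V_{P_s}[v]}+4\beta_sR .$$
Averaging under $\mu$ shows that $\rho^{\pi^\star}-\rho\le\mu e$.

We have $Ph-h\le1$ and $P(v-h)-(v-h)\le e$. Also $\|v-h\|\le R+H\le2R$. Split $v=h+(v-h)$, apply Cauchy–Schwarz, and use (7) on both parts:
$$\mu e\le2\sqrt{2\bar\beta H}+4\sqrt{\bar\beta R\,\mu e}+4\bar\beta R\le2\sqrt{2\bar\beta H}+\tfrac12\mu e+12\bar\beta R .$$
Therefore $\mu e\le8\sqrt{\alpha H/m}+48\alpha R/m$. Taking the infimum over plausible $\rho$ proves Theorem 3.2. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 3.4

**Step 1: MDP construction.** Let $p=4L/T\le1$ and $u=\lfloor S/(100L)\rfloor$. Since $k\ge T$, we have $L\le\sqrt S/400$, so $u\ge1$. The definition of $L$ then gives
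$$u\ge\frac S{200L}\ge192kp. \tag{8}$$

The actions are $0,\dots,5$. The states are:

- a goal $g$, also written $x_{L+1}$;
- hubs $x_1,\dots,x_L$;
- disjoint pools $Y_{ib}$ of $16u$ states, for $1\le i\le L$ and $0\le b\le5$;
- spare states, bringing the total to $S$.

Since $2+L+96Lu\le S$, there is at least one spare state $z$.

The parameter $\theta$ consists of an action $b_i$ for each hub, a $u$-element set $U_{ib}\subset Y_{ib}$ for each pool, and a *key* $a_y\in\{1,\dots,5\}$ for each pool state. The transitions are as follows.

| State | Action | Next state |
|---|---|---|
| $g$ | any | $x_1$ with probability $p/m$, otherwise $g$ |
| $x_i$ | $b$ | uniform on $U_{ib}$ with probability $p$, otherwise $x_i$ |
| $y\in Y_{ib}$ | $a_y$ | $x_{i+1}$ |
| $y\in Y_{ib}$ | any other | $x_1$ |
| spare | any | $x_1$ |

The reward is $1$ at $g$ and $0$ elsewhere. Every policy reaches $x_1$ from every state, so the MDP is unichain.

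The target $\pi^\star_\theta$ plays $b_i$ at $x_i$, the key on $\bigcup_iU_{ib_i}$, and action $0$ elsewhere. It travels from $x_1$ to $g$ in mean time $L(1/p+1)$. No policy is faster, so the target is gain-optimal. Its radius is at most $1+L(1/p+1)\le T$.

Each sojourn at $g$ has mean length $m/p$. Between sojourns, the target visits any other state at most $1/p$ times in expectation. Its stationary distribution therefore satisfies
$$\mu^\star(g)\ge1-2L/m\ge0.95,\qquad m\mu^\star(s)\le1\quad(s\ne g). \tag{9}$$

**Step 2: dataset construction.** In the first round the logger draws:

- $m+2k$ samples from $(g,0)$;
- $2k$ samples from every pair $(x_i,b)$;
- $2k$ samples from $(s,0)$ for every other state $s$.

Let $O_{ib}\subseteq U_{ib}$ be the set of pool states observed from $(x_i,b)$. The logger sets $W_{ib_i}=U_{ib_i}$. For each $b\ne b_i$, it independently draws $W_{ib}$ uniformly among the $u$-element subsets of $Y_{ib}$ that contain $O_{ib}$.

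In the second round it draws $2k$ samples from $(y,a_y)$ for each $y\in\bigcup_{i,b}W_{ib}$. Within each round, pairs are visited in a fixed order. Item 2 now follows from (9).

**Step 3: the posterior.** Draw $\theta$ uniformly, and condition on the learner's internal randomness. Apart from samples whose law does not depend on $\theta$, the data consist of the hub samples, the sets $W_{ib}$, and the keys on these sets. Different stages $i$ are independent, and they remain so given the data.

The samples from $(x_i,b)$ have the same likelihood under every $u$-element set containing $O_{ib}$. So, given those samples, $U_{ib}$ is uniform among these sets. This has two consequences.

1. The joint law of those samples and $W_{ib}$ is the same whether or not $b=b_i$. Hence $b_i$ is uniform given $\mathcal D$.
2. Given $\mathcal D$ and $b_i\ne b$, the set $U_{ib}$ is still uniform among the $u$-element sets containing $O_{ib}$. The keys outside $W_{ib}$ are uniform and independent of it.

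In the second case, writing $o=|O_{ib}|$,
$$\mathbb E\big[\,|U_{ib}\cap W_{ib}|\ \big|\ \mathcal D,b_i\big]=o+\frac{(u-o)^2}{16u-o}\le o+\frac u{16}. \tag{10}$$

**Step 4: recovery is slow.** One attempt by $\widehat\pi$ passes stage $i$ with probability
$$q_i=\sum_b\widehat\pi(b\mid x_i)\,\frac1u\sum_{y\in U_{ib}}\widehat\pi(a_y\mid y).$$
Given $\mathcal D$, the term $b=b_i$ has mean at most $1/6$. An unrevealed key is played with mean probability at most $1/5$. With (10), this gives
$$\mathbb E[q_i\mid\mathcal D]\le Z_i:=\frac16+\frac15+\frac1{16}+\frac1u\sum_b|O_{ib}| .$$
Since $\mathbb E|O_{ib}|\le2kp$, (8) gives $\mathbb EZ_i\le\frac16+\frac15+\frac18<\frac12$.

The $q_i$ are independent given $\mathcal D$, and the $Z_i$ are independent. Therefore
$$\mathbb E\prod_iq_i\le2^{-L},\qquad\text{and so}\qquad\mathbb P\Big(m\prod_iq_i\le\frac14\Big)\ge\frac12. \tag{11}$$

Reaching $g$ from $x_1$ takes $1/\prod_iq_i$ attempts on average, and each attempt spends mean time $1/p$ at $x_1$. Hence
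$$\mu^{\widehat\pi}(g)\le m\prod_iq_i. \tag{12}$$
By (9), (11) and (12), the suboptimality is at least $0.7$ with probability at least $1/2$. This holds on average over $\theta$, so it holds for some $\theta$.

**Step 5: Bellman-optimal targets.** Let $\xi=1/(8Sk)$ and $\varepsilon=\xi/(2T)$. Make two changes to the MDP.

- Give all hubs and pool states reward $1-\varepsilon$.
- At each pool state outside $\bigcup_iU_{ib_i}$, let the key lead to $z$ with probability $\xi$, and behave as before otherwise.

The target's chain is unchanged. Its gain is $\rho=1-\varepsilon+\varepsilon\mu^\star(g)\ge\frac12$. Let $\tau$ be its expected time to reach $g$. Up to a constant, its bias is $h=-\varepsilon\mu^\star(g)\tau$, except that $h=h(x_1)-\rho$ on spare states.

Rewards do not depend on actions, so we need only check that the target maximizes $P_{sa}h$. At hubs and on $\bigcup_iU_{ib_i}$, this follows from $\tau(x_{i+1})\le\tau(x_1)$. At any other pool state, $h(x_{i+1})\le h(x_1)+\varepsilon T$ gives
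$$P_{ya_y}h\le h(x_1)+\varepsilon T-\xi\rho\le h(x_1).$$
At the remaining states all actions coincide. So the target is Bellman-optimal.

The new dataset can be coupled to equal the old one except with probability $2Sk\xi=1/4$. Inequality (12) still holds, with $q_i$ given by the same formula. Also $\rho^{\widehat\pi}\le1-\varepsilon+\varepsilon\mu^{\widehat\pi}(g)$. So for some $\theta$, with probability at least $1/4$, the suboptimality is at least $0.7\varepsilon>1/(32STk)$. ∎

### C.2 Logs that form one trajectory

Add an action $6$ to the MDP of Step 1. At $x_1$ it jumps to a uniformly random state with probability $\zeta=p/(8m)$, and stays at $x_1$ otherwise. At every other state it leads to $x_1$. The MDP is now unichain and communicating.

The logger can make each query by playing action $6$ until it stands at the required state. The extra transitions can be simulated from the old dataset without knowing $\theta$, so they reveal nothing new.

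Since $\zeta L(1/p+1)\le1$, the new action cannot shorten the mean time to $g$. It also cannot lengthen a sojourn at $g$. The target therefore stays gain-optimal.

Define $q_i$ using the learner's hub actions conditioned on not being $6$, with an arbitrary choice if that event is null. Under $\widehat\pi$, departures from $g$ occur at long-run rate at least $\mu^{\widehat\pi}(g)p/m$. Each arrival follows either a jump or a run through all the stages, so arrivals occur at rate at most $\zeta+p\prod_iq_i$. Thus
$$\mu^{\widehat\pi}(g)\le\frac18+m\prod_iq_i.$$
By (9) and (11), items 1–3 of Theorem 3.4 continue to hold.

### C.3 Proof of Theorem 3.5

Use the MDPs of Step 1, with all keys equal to $1$ and uniformly random sets $U_{ib}$. For sets $V_i\subset Y_{i0}$, let $\pi_V$ play action $1$ on $\bigcup_iV_i$ and action $0$ elsewhere.

Put $U=(U_{i0})_i$, and let $W$ be an independent draw from the posterior of $U$ given $\mathcal D$. Then $(\mathcal D,\pi_U)$ and $(\mathcal D,\pi_W)$ have the same law. Moreover $T_{\rm hit}(P,\pi_U)\le T$.

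The policy $\pi_W$ passes stage $i$ with probability $q_i=|U_{i0}\cap W_i|/u$. These variables are independent. By (8) and (10), each has mean at most $1/2$. So with probability at least $7/8$, $\pi_W$ needs mean time at least $m$ to reach $g$ from $x_1$.

Reaching any other center from $g$ also takes mean time at least $m$. Thus $T_{\rm hit}(P,\pi_W)\ge m$ on this event, and
$$\mathbb P\big(\overline T(\pi_U)\ge m\big)=\mathbb P\big(\overline T(\pi_W)\ge m\big)\ge\tfrac34-\tfrac18>\tfrac12 .$$
The same lower bound holds for some fixed choice of the sets $U_{ib}$. ∎

## D Proof of Theorem 3.3

**The algorithm.** Let $N=n_{\rm tot}$. Loop over all $c\in\mathcal S$, all $\rho\in\{0,\frac1N,\dots,1\}$, and all positive integers $k',t\le N$ with $R':=R(t,k')\le N$. For each tuple, proceed as follows.

1. Solve a stochastic shortest path problem to look for $\sigma\in\Pi$ that uses only pairs with $n(s,a)\ge k'$ and has $T_{\rm hit}(\widehat P^{(k')},\sigma,c)\le t$. Skip the tuple if there is none.
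2. Put $M=(S+1)R'$ and $d(s,a)=2M\sqrt{\alpha/n(s,a)}$. Define $(\mathcal Lv)(s)$ by projecting
$$\max_{a:\,n(s,a)\ge1}\big\{r(s,a)+\widehat P_{sa}v-d(s,a)\big\}-\rho$$
onto $[0,M]$ and rounding down to a multiple of $1/N$. Iterate $\mathcal L$ from the constant vector $M$ to a fixed point $v$. Skip the tuple if $v(c)<SR'$.
3. Choose $\lambda\in[0,(S-1)R']$ such that $v$ takes no value in $(\lambda,\lambda+R')$. This is possible because at most $S-1$ values of $v$ lie below $SR'$. Form the policy that plays a maximizing action from step 2 on $F=\{v>\lambda\}$ and follows $\sigma$ elsewhere.

Return the policy formed with the largest $\rho$, or any policy if none is formed.

The operator $\mathcal L$ is monotone, so its iterates decrease and stop within $SMN$ steps. The running time is therefore polynomial.

Work on the event of Appendix B.4. For $w\in[0,M]^{\mathcal S}$ and $\beta=\alpha/n(s,a)$, Lemma B.2 gives
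$$|(\widehat P_{sa}-P_{sa})w|\le M\min\{1,\sqrt\beta+\beta\}\le d(s,a). \tag{13}$$

**Every policy formed has gain at least its $\rho$.** Call the policy $\pi$, and let $\tau_F$ be the true mean time for $\sigma$ to reach $F$. Since $c\in F$, Theorem 3.1 gives $\tau_F\le R'$. Put
$$w=\max\{v,\ \lambda+R'-\tau_F\}.$$

On $F$ we have $w=v>0$. There, the fixed-point equation and (13) give $r_\pi+P_\pi w\ge w+\rho$.

Outside $F$ we have $w=\lambda+R'-\tau_F$, so $P_\pi w\ge w+1$.

Thus $r_\pi+P_\pi w\ge w+\rho$ at every state. Summing along a trajectory gives $\rho^\pi\ge\rho$.

**A policy with large $\rho$ is formed.** By (1), $N\ge m$. If $R>N$, the claimed bound is vacuous. Otherwise take $k'=k$, $t=\lceil3T\rceil$, and the target's best center $c$. Then $R'=R$, and step 1 succeeds by Lemma B.1.

Let $\rho'$ and $h'$ be the gain and bias of $\pi^\star$ for the reward $r-2d$, with $h'$ shifted so that $h'(c)=0$. By (1) and Cauchy–Schwarz,
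$$\rho'\ge\rho^{\pi^\star}-4M\sqrt{\alpha S/m}.$$
We claim that $\rho^{\widehat\pi}\ge\rho'-2/N$. This is trivial if $\rho'<1/N$, so assume $\rho'\ge1/N$. Then $r-2d-\rho'\le1$, so $h'\le T\le R$.

Let $w\in[0,M]^{\mathcal S}$ be $(SR+h')_+$ rounded down to the grid. Let $\rho$ be the largest grid point that is at most $\rho'-1/N$. At a state with $w(s)>0$, and for $a=\pi^\star(s)$, (13) gives
$$r(s,a)+\widehat P_{sa}w-d(s,a)\ \ge\ SR+h'(s)+\rho'-\frac1N\ \ge\ w(s)+\rho .$$
Hence $\mathcal Lw\ge w$. By monotonicity $v\ge w$, so $v(c)\ge SR$ and a policy is formed. This proves the claim.

Finally, $M\le2SR$ and $N\ge m$ give
$$\rho^{\widehat\pi}\ \ge\ \rho'-\frac2N\ \ge\ \rho^{\pi^\star}-10R\sqrt{\alpha S^3/m}.\qquad∎$$
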